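\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}

\title{A Short Proof of the Zero Duality Gap Conditions\\ in Abstract Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bui, Burachik, Kruger and Yost related five conditions for zero duality gap in the minimization of a finite sum of arbitrary functions, with conjugates taken in the sense of \emph{abstract convexity}. We give a short, self-contained proof of their theorem. The two main ingredients of the original proof, one algebraic and one topological, turn out to be a single statement, read in the discrete topology and in the topology of pointwise convergence. That statement follows by enclosing sums of $\eps$-subdifferentials between sublevel sets of one function. The same enclosure yields their characterization of zero duality gap by an $\eps$-subdifferential inclusion. As a by-product, their epigraph condition for the subdifferential sum rule is shown to be necessary as well as sufficient.
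\end{abstract}

\noindent\textbf{AMS classification:} 52A01; 49J52; 49N15; 90C46

\section{Introduction}

In \emph{abstract convexity}, an arbitrary family $\LL$ of real-valued functions takes over the role of the dual space; see the monograph \cite{Rub}. Conjugates and $\eps$-subdifferentials keep their usual definitions, so the problem of minimizing a sum $f_1+\dots+f_m$ has a Fenchel-type dual even when the data are nonconvex. The duality gap vanishes for all perturbations of the objective by members of $\LL$ exactly when
\begin{equation}\label{stable}
(f_1+\dots+f_m)^*=f_1^*\square\dots\square f_m^*.
\end{equation}

For conventional convex functions, Borwein, Burachik and Yao \cite[Theorem~3.2]{BBY} characterized \eqref{stable} through $\eps$-subdifferentials; related earlier results are in \cite{BotCse,BotGra}. Sum rules in the abstract setting were studied in \cite{JRW}. Bui, Burachik, Kruger and Yost \cite[Theorem~4.8]{BBKY} carried the theorem of \cite{BBY} over to arbitrary functions and abstract linear spaces. They also characterized zero duality gap for the unperturbed problem \cite[Theorems~3.5 and~3.6]{BBKY}, and this criterion was developed further in \cite{BedSyg,TraBed}.

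The proof of \cite[Theorem~4.8]{BBKY} rests on a calculus of abstract $\eps$-subdifferentials and has four parts: a cycle of algebraic implications (Theorem~3.1 there), a comparison of two inclusions (Proposition~3.4), a sum rule proved with nets of decompositions (Theorem~4.7), and one implication for which the reader is sent to another net argument in \cite{BBY}. Our aim is to replace all of this by one elementary lemma. The main point is to let the topology on $\LL$ vary. The algebraic cycle and the sum rule are then the same theorem, and it is proved once. Each of the other two parts becomes a chain of inclusions. No nets and no preliminary calculus are needed, and no result from the cited papers is used.

Several of the ingredients are known. The closest precedent is the work of Dinh, Goberna, L\'opez and Volle on robust duality in locally convex spaces: our Lemma~\ref{L} is the counterpart, for sums, of \cite[Lemmas~3.2 and~3.3]{DGLV}. The computation behind it also recurs within the proofs in \cite{BBY,BBKY}, from which we take the idea of testing an inclusion at a near-maximizer in the definition of the conjugate. The sum rule with closures goes back to Hiriart-Urruty and Phelps \cite{HUP}. For two nonconvex functions on a locally convex space, it is characterized by Correa, Hantoute and L\'opez \cite{CHL}; see Remark~\ref{R1}. What we add is the observation that the lemma survives taking closures, and the resulting reduction of the whole theorem to it.

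Section~\ref{S2} fixes the definitions. Section~\ref{S3} contains the lemma and the criteria for the unperturbed problem. In Section~\ref{S4} we bring in a topology and prove the main result, Theorem~\ref{main}. Section~\ref{S5} gives two examples concerning the hypotheses, and Section~\ref{S6} poses a question.

\section{Preliminaries on Abstract Conjugates}\label{S2}

Let $X$ be a nonempty set, and let $\LL$ be a nonempty family of functions $l:X\to\R$ that is closed under addition. We write $\R_{+\infty}:=\R\cup\{+\infty\}$ and put $\inf\emptyset:=+\infty$. For an extended-real-valued function $\psi$, the symbols $[\psi<r]$ and $[\psi\le r]$ denote its sublevel sets, $\dom\psi:=[\psi<+\infty]$, and $\epi\psi$ is its epigraph.

\begin{definition}
Let $\varphi:X\to\R_{+\infty}$ and $\psi_1,\dots,\psi_m:\LL\to\R_{+\infty}$.
\begin{enumerate}
\item The \emph{conjugate} of $\varphi$ is $\varphi^*(l):=\sup_{y\in X}\{l(y)-\varphi(y)\}$, $l\in\LL$.
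\item For $\eps\ge0$ and $x\in\dom\varphi$, the \emph{$\eps$-subdifferential} is
\[
\partial_\eps\varphi(x):=\{l\in\LL:\ l(y)-l(x)\le\varphi(y)-\varphi(x)+\eps\ \text{ for all } y\in X\}.
\]
It is empty for $x\notin\dom\varphi$.
\item The \emph{infimal convolution} $(\psi_1\square\dots\square\psi_m)(l)$ is the infimum of $\sum_i\psi_i(l_i)$ over all \emph{decompositions} $l=l_1+\dots+l_m$ with $l_i\in\LL$.
\end{enumerate}
\end{definition}

Let $x\in\dom\varphi$. Taking $y=x$ in (i), and the supremum over $y$ in (ii), gives
\begin{equation}\label{FY}
\varphi(x)+\varphi^*(l)-l(x)\ge0,
\qquad
l\in\partial_\eps\varphi(x)\iff\varphi(x)+\varphi^*(l)-l(x)\le\eps.
\end{equation}

\section{Zero Duality Gap via Sublevel Sets}\label{S3}

Throughout Sections~\ref{S3} and~\ref{S4}, $f_1,\dots,f_m:X\to\R_{+\infty}$ $(m\ge2)$ are arbitrary functions with $\bigcap_{i=1}^m\dom f_i\ne\emptyset$. Set
\[
f:=f_1+\dots+f_m,\qquad g:=f_1^*\square\dots\square f_m^*.
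\]
The supremum of a sum is at most the sum of the suprema, so $-\infty<f^*\le g$. When $0\in\LL$, the primal and dual problems are
\begin{gather}
\inf\ f(x)\quad\text{s.t.}\quad x\in X,\tag{P}\label{P}\\
\sup\ -\sum_{i=1}^m f_i^*(l_i)\quad\text{s.t.}\quad l_1,\dots,l_m\in\LL,\ \ l_1+\dots+l_m=0.\tag{D}
\end{gather}
Their values are $v(P)=-f^*(0)$ and $v(D)=-g(0)\le v(P)$.

All the conditions below are expressed through the sets
\[
S_\eps(x):=\sum_{i=1}^m\partial_\eps f_i(x),
\qquad
U_\eps(x):=\bigcup_{\substack{\eps_1,\dots,\eps_m\ge0\\ \eps_1+\dots+\eps_m=\eps}}\ \sum_{i=1}^m\partial_{\eps_i}f_i(x).
\]
Like $\partial_\eps f(x)$, they are empty for $x\notin\dom f$, so only points of $\dom f$ need attention. Since $\eps$-subdifferentials grow with $\eps$,
\begin{equation}\label{US}
U_\eps(x)\subset S_\eps(x)\subset U_{m\eps}(x).
\end{equation}
For $x\in\dom f$, define
\[
q_x(l):=f(x)+g(l)-l(x),\qquad l\in\LL.
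\]
This function is nonnegative, by \eqref{FY} and $f^*\le g$.

\begin{lemma}\label{L}
For all $x\in\dom f$ and $\eps>0$,
\begin{gather}
[q_x<\eps]\subset U_\eps(x)\subset[q_x\le\eps],\label{U}\\
[q_x<\eps]\subset S_\eps(x)\subset[q_x\le m\eps].\label{S}
\end{gather}
\end{lemma}

\begin{proof}
To a decomposition $l=l_1+\dots+l_m$ attach the errors $e_i:=f_i(x)+f_i^*(l_i)-l_i(x)$. By \eqref{FY}, $e_i\ge0$, and $l_i\in\partial_{\eps_i}f_i(x)$ means $e_i\le\eps_i$. Hence $l\in U_\eps(x)$ if and only if some decomposition of $l$ has $\sum_ie_i\le\eps$. The infimum of $\sum_ie_i$ over all decompositions of $l$ is $q_x(l)$. This proves \eqref{U}, and \eqref{S} follows by \eqref{US}.
\end{proof}

The lemma already gives the criteria of \cite[Theorems~3.5 and~3.6]{BBKY}. They are not needed in Section~\ref{S4}.

\begin{theorem}\label{T0}
Suppose that $0\in\LL$. The following assertions hold.
\begin{enumerate}
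\item $0\in\bigcap_{\eps>0}\bigcup_{x\in X}S_\eps(x)$ if and only if $f^*(0)=g(0)<+\infty$.
\item Let $x\in\dom f$. Then $0\in\bigcap_{\eps>0}S_\eps(x)$ if and only if $f^*(0)=g(0)<+\infty$ and $x$ solves \eqref{P}.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{S}, the inclusion in (i) says that $\inf_{x\in\dom f}q_x(0)=0$, and the inclusion in (ii) says that $q_x(0)=0$. Now $q_x(0)=f(x)-v(D)$. So the first condition means that $v(D)$ is finite and equals $v(P)$, and the second that $v(D)=f(x)$. Since $v(D)\le v(P)\le f(x)$, both assertions follow.
\end{proof}

\section{Zero Duality Gap with an Admissible Topology}\label{S4}

\subsection{Admissible Topologies}

\begin{definition}
A topology on $\LL$ is \emph{admissible} if $l\mapsto l(x)$ is continuous for every $x\in X$.
\end{definition}

The coarsest admissible topology is that of pointwise convergence, and the finest is the discrete one. Fix any admissible topology, and give $\LL\times\R$ the product topology. The \emph{lower semicontinuous hull} of a function $\psi$ on $\LL$ is $\bar\psi(l):=\sup_V\inf_V\psi$, where $V$ runs over the neighbourhoods of $l$. As in any topological space, $\bar\psi$ is the largest lower semicontinuous minorant of $\psi$, and $\epi\bar\psi=\cl\epi\psi$.

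Being a supremum of continuous functions, $f^*$ is lower semicontinuous, and therefore $f^*\le\bar g$. Since $q_x$ is the sum of $g$ and a continuous real-valued function,
\[
\bar q_x(l)=f(x)+\bar g(l)-l(x).
\]
Taking closures in \eqref{U}, we obtain, for $x\in\dom f$ and $\eps>0$,
\begin{equation}\label{clU}
[\bar q_x<\eps]\subset\cl U_\eps(x)\subset[\bar q_x\le\eps].
\end{equation}
Indeed, if $\bar q_x(l)<\eps$, then every neighbourhood of $l$ meets $[q_x<\eps]$; and $[\bar q_x\le\eps]$ is a closed set containing $[q_x\le\eps]$.

\subsection{One Sum Rule for All Topologies}

\begin{theorem}\label{T1}
Let $\LL$ carry an admissible topology. The following properties are equivalent:
\begin{enumerate}
\item[\textup{(a)}] $f^*=\bar g$;
\item[\textup{(b)}] the epigraphs of the conjugates satisfy
\begin{equation}\label{epi}
\cl\Big(\sum_{i=1}^m\epi f_i^*\Big)=\epi f^*;
\end{equation}
\item[\textup{(c)}] the following sum rule holds:
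\begin{equation}\label{sum}
\partial_\eps f(x)=\bigcap_{\eta>0}\cl U_{\eps+\eta}(x)\quad\text{for all } x\in X,\ \eps\ge0;
\end{equation}
\item[\textup{(d)}] for every $K>1$,
\begin{equation}\label{inc}
\partial_\eps f(x)\subset\cl S_{K\eps}(x)\quad\text{for all } x\in\dom f,\ \eps>0;
\end{equation}
\item[\textup{(e)}] condition \eqref{inc} holds for some $K>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) $\Leftrightarrow$ (b). By the definition of $g$, the set $\sum_i\epi f_i^*$ lies in $\epi g$ and contains every $(l,r)$ with $r>g(l)$. Its closure is therefore $\cl\epi g=\epi\bar g$.

(a) $\Rightarrow$ (c). Let $x\in\dom f$. By \eqref{clU}, the intersection in \eqref{sum} is $[\bar q_x\le\eps]$. By (a) and \eqref{FY}, this set is $\partial_\eps f(x)$.

(c) $\Rightarrow$ (d) $\Rightarrow$ (e). For the first implication, take $\eta:=(K-1)\eps$ and use \eqref{US}. The second is trivial.

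(e) $\Rightarrow$ (a). We know that $f^*\le\bar g$. Let $f^*(l)<+\infty$ and $\eps>0$, and choose $x\in\dom f$ with $l(x)-f(x)\ge f^*(l)-\eps$. By \eqref{FY}, \eqref{inc} and \eqref{US}, we have $l\in\partial_\eps f(x)\subset\cl U_{mK\eps}(x)$. Hence \eqref{clU} gives
\[
\bar g(l)\le l(x)-f(x)+mK\eps\le f^*(l)+mK\eps.
\]
It remains to let $\eps\downarrow0$.
\end{proof}

\begin{remark}\label{R1}
\begin{enumerate}
\item In the discrete topology the closures in (c)--(e) disappear and $\bar g=g$. The equivalence of (a), (c), (d) and (e) is then \cite[Theorem~3.1]{BBKY}, with the correction explained in Example~\ref{E2}. In the pointwise convergence topology, (b) $\Rightarrow$ (c) is \cite[Theorem~4.7]{BBKY}, and we obtain its converse too.
\item For two functions with continuous affine minorants on a locally convex space, with $\LL=X^*$ and a locally convex topology between the weak$^*$ and the strong one, the equivalence of (a), (c) and \eqref{inc} with $K=2$ is contained in \cite[Proposition~1 and Theorem~3]{CHL}. There the return from \eqref{inc} uses an integration theorem for $\eps$-subdifferentials in the bidual. The last step of the proof above makes this unnecessary.
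\end{enumerate}
\end{remark}

\subsection{The Five Conditions for Zero Duality Gap}

We can now prove the main theorem. When $\LL$ is a vector space with the pointwise convergence topology, it is \cite[Theorem~4.8]{BBKY}.

\begin{theorem}\label{main}
Let $\LL$ carry an admissible topology, and let $f_1,\dots,f_m:X\to\R_{+\infty}$ $(m\ge2)$ satisfy $\bigcap_{i=1}^m\dom f_i\neq\emptyset$. Put $f:=\sum_{i=1}^mf_i$, and consider these properties:
\begin{enumerate}
\item for some $K>1$, all $x\in\dom f$ and all $\eps>0$,
\[
\partial_\eps f(x)\subset\sum_{i=1}^m\partial_{K\eps}f_i(x);
\]
\item for some $K>0$, all $x\in\dom f$ and all $\eps>0$,
\[
\cl\Big(\sum_{i=1}^m\partial_\eps f_i(x)\Big)\subset\sum_{i=1}^m\partial_{K\eps}f_i(x);
\]
\item for all $x\in X$ and $\eps\ge0$,
\[
\partial_\eps f(x)=\bigcap_{\eta>0}\ \bigcup_{\substack{\eps_1,\dots,\eps_m\ge0\\ \eps_1+\dots+\eps_m=\eps+\eta}}\ \sum_{i=1}^m\partial_{\eps_i}f_i(x);
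\]
\item $f^*=f_1^*\square\dots\square f_m^*$;
\item $f_1^*\square\dots\square f_m^*$ is lower semicontinuous.
\end{enumerate}
Then \textup{(i) $\Leftrightarrow$ (iii) $\Leftrightarrow$ (iv) $\Rightarrow$ (v) $\Rightarrow$ (ii)}. Under either the sum rule \eqref{sum} or the epigraph condition \eqref{epi}, the five properties are equivalent.
\end{theorem}

\begin{proof}
(i) $\Leftrightarrow$ (iii) $\Leftrightarrow$ (iv). These properties involve no topology, so we may apply Theorem~\ref{T1} with the discrete one. Then (iv) is (a), (iii) is (c), and (d) $\Rightarrow$ (i) $\Rightarrow$ (e).

(iv) $\Rightarrow$ (v). The function $f^*$ is lower semicontinuous.

(v) $\Rightarrow$ (ii). By (v), the sets $[q_x\le m\eps]$ are closed. So, for any $K>m$, \eqref{S} gives
\[
\cl S_\eps(x)\subset[q_x\le m\eps]\subset[q_x<K\eps]\subset S_{K\eps}(x).
\]

(ii) $\Rightarrow$ (i) under \eqref{sum} or \eqref{epi}. We may enlarge $K$ in (ii) so that $K\ge1$. Theorem~\ref{T1}(d), now for the given topology, and (ii) yield
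\[
\partial_\eps f(x)\subset\cl S_{2\eps}(x)\subset S_{2K\eps}(x).\qedhere
\]
\end{proof}

\section{Two Examples on the Hypotheses}\label{S5}

The assumption $\bigcap_i\dom f_i\ne\emptyset$ is stated in \cite[Theorem~3.1]{BBKY} and is left implicit in \cite[Theorem~4.8]{BBKY}. The first example shows that it is needed. It also shows that the last assertion of Theorem~\ref{main} fails without its extra hypothesis.

\begin{example}
Let $X:=\{1,2\}$, $\LL:=\{0\}$ and $0<c\le+\infty$. For $i=1,2$, let $f_i$ equal $0$ at the point $i$ and $c$ at the other point. Then $g(0)=0$ and $f^*(0)=-c$, so (v) holds and (iv) fails. If $c$ is finite, Theorem~\ref{main} applies, and we see that (v) does not imply (iv). If $c=+\infty$, then $\dom f=\emptyset$, and (i), (iii) and \eqref{sum} hold trivially although (iv) fails.
\end{example}

In \cite[Theorem~3.1(i),(ii)]{BBKY}, the inclusion $\partial_\eps f(x)\subset S_{K\eps}(x)$ is stated for $\eps\ge0$. The next example shows that this must be read as $\eps>0$, which is the range used in \cite[Theorem~4.8]{BBKY} and above. The same phenomenon occurs in \cite[Example~3.6]{BBY}.

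\begin{example}\label{E2}
Let $X:=\R$, and let $\LL$ consist of the functions $l_a(x):=ax$, $a\in\R$. Let $f_1(x):=-\sqrt x$ for $x\ge0$ and $f_2(0):=0$, with both functions equal to $+\infty$ elsewhere. Then $f=f_2$ and $f^*=f_2^*\equiv0$. Also $f_1^*(l_a)=1/(4|a|)$ for $a<0$, and $f_1^*(l_a)=+\infty$ for $a\ge0$. Thus $g\equiv\inf f_1^*=0$, and (iv) holds. However, \eqref{FY} gives $\partial_0f(0)=\LL$ and $\partial_0f_1(0)=\emptyset$, so the inclusion fails for $x=0$ and $\eps=0$.
\end{example}

\section{An Open Question}\label{S6}

The proof of Theorem~\ref{main} shows that (iv) implies (ii) with every $K>m$; the value recorded in \cite[Remark~3.3]{BBY} is $m+1$. We do not know whether some $K\le m$ always suffices under (iv) when $\LL$ is a vector space with the pointwise convergence topology.

\end{document}
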